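\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MA}{\mathcal{MA}}

\title{\textbf{Dimension and Degree of Autocovariance\\ Varieties by Counting Monomials}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Am\'endola and Pham proved that the autocovariance variety of a moving average random field on $\ZZ^d$ with $Q+1$ coefficients has dimension $Q$ and, if $d>1$, degree $2^{Q-1}$. We give an elementary proof, which yields both numbers at once by placing the Hilbert function between two counts of monomials. It needs no intersection theory, no irreducibility theorem and no generic points.
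\end{abstract}

\section{Introduction}

A moving average random field is a spatial model obtained by passing white noise on $\ZZ^d$ through a finite filter. Its autocovariances are quadratic forms in the $Q+1$ filter coefficients, so they parametrize a projective variety $\MA_q$, where $q$ is the order of the filter. These \emph{autocovariance varieties} were introduced by Am\'endola and Pham. Their main theorem \cite[Theorem~3.9]{AP} says that $\MA_q$ has dimension $Q$, and degree $2^{Q-1}$ when $d>1$.

The proof in \cite{AP}, the only one we know of, rests on three general results. The dimension comes from the fact that a nonconstant morphism on projective space cannot lower dimension. The degree comes from the degree formula for a finite projection of the Veronese variety. That formula requires the size of a generic fiber, which is found in a separate identifiability theorem from the irreducibility of a generic polynomial in several variables (cf.\ \cite{HM}).

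Our proof uses none of these results, and it does not determine any fiber. We count linearly independent products of $m$ autocovariances. Such products are unchanged when the filter is reversed, and this gives an upper bound. For the lower bound we write the filter in a single row, as if it belonged to a time series.

\begin{example}\label{ex:intro}
For $q=(1,1)$, consider the time series filter $(b_0,b_1,b_2,b_3)=(a_{00},a_{10},a_{01},a_{11})$. Its autocovariances $c_j=\sum_i b_ib_{i+j}$ are linear in the autocovariances $\gamma(t)$ of the field:
\[
c_0=\gamma(0,0),\quad c_1=\gamma(1,0)+\gamma(1,-1),\quad c_2=\gamma(0,1),\quad c_3=\gamma(1,1).
\]
The field also provides the corner value $g=\gamma(1,-1)=b_1b_2$. We will see that $1,g,g^2,g^3$ are linearly independent over $\CC[c_0,\dots,c_3]$. This is the reason why $\MA_{(1,1)}$ has degree four.
\end{example}

The lower bound borrows ideas from phase retrieval. Flipping the roots of a one-dimensional filter is classical \cite{BS}, and Edidin \cite{Edidin} treats the flips as a group action on ordered roots. The closest earlier work is by Kogan, Eldar and Oron \cite[Theorem~3]{KEO}. They write a real square array in one row and show that the $c_j$ and the corner value determine almost every array up to trivial ambiguities. Our Lemma~\ref{lem:g} is a version of their Proposition~5. In place of their asymptotic computation we observe that a flip destroys homogeneity, an idea that Beinert and Plonka \cite[Lemma~3.3]{BP} applied to the modulus of a single entry. These papers are concerned with uniqueness. Our contribution is to turn the flips into a lower bound for the Hilbert function and to match it with an upper bound. Everything we need from this literature is proved below.

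Section~2 recalls the model. In Section~3 we prove two short lemmas about time series and deduce the dimension and degree (Theorem~\ref{thm:main}). Section~4, which is not needed for that theorem, recovers identifiability from the same lemmas.

Regarding notation, $[k,l]$ is the set of $t\in\ZZ^d$ with $k_i\le t_i\le l_i$ for all $i$, and $x^t=x_1^{t_1}\cdots x_d^{t_d}$. For a set $K$ of indices, $u_K=\prod_{l\in K}u_l$. Asymptotic statements refer to $m\to\infty$ with $q$ fixed.

\section{Moving Average Random Fields}

As in \cite[Definition~2.1]{AP}, the order $q=(q_1,\dots,q_d)$ is a vector of positive integers. A \emph{moving average random field} of order $q$ has the form $Y_t=\sum_{k\in[0,q]}a_kZ_{t-k}$, where $(Z_t)_{t\in\ZZ^d}$ is white noise of variance one. Its autocovariances are
\begin{equation}\label{eq:gamma}
\gamma(t)=\mathrm{Cov}[Y_0,Y_t]=\sum_{k,\,k+t\in[0,q]}a_ka_{k+t},\qquad t\in[-q,q].
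\end{equation}
In terms of $\theta(x)=\sum_k a_kx^k$, this reads
\begin{equation}\label{eq:theta}
\theta(x)\theta(x^{-1})=\sum_{t\in[-q,q]}\gamma(t)x^t .
\end{equation}
In particular $\gamma(-t)=\gamma(t)$. The \emph{reversal} $a_k\mapsto a_{q-k}$ replaces $\theta(x)$ by $x^q\theta(x^{-1})$, so it fixes every $\gamma(t)$. From now on we regard the $\gamma(t)$ as elements of the polynomial ring $\CC[a]$ in the $Q+1=\prod_i(q_i+1)$ variables $a_k$.

\section{Autocovariance Varieties}

\begin{definition}[{\cite[Definition~3.1]{AP}}]
Let $2N+1=\prod_i(2q_i+1)$, and let $\Gamma_q\colon\PP^Q\to\PP^N$ be the map whose coordinates are the $\gamma(t)$, one for each set $\{t,-t\}$. Its image is the \emph{autocovariance variety} $\MA_q$.
\end{definition}

The left side of \eqref{eq:theta} is nonzero for $a\neq0$. So $\Gamma_q$ is defined on all of $\PP^Q$, and its image is indeed closed.

Let $R_m\subseteq\CC[a]$ be the linear span of all products of $m$ autocovariances. A form vanishes on $\MA_q$ exactly when substituting \eqref{eq:gamma} into it gives the zero polynomial. Hence $h(m)=\dim R_m$ is the Hilbert function of $\MA_q$. We use the standard description of dimension and degree by the Hilbert polynomial \cite[Theorem~I.7.5 and the definition after it]{Hartshorne}: a projective variety has dimension $\delta$ and degree $D>0$ if and only if its Hilbert function is
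\begin{equation}\label{eq:hilbert}
D\,\frac{m^\delta}{\delta!}+O(m^{\delta-1}).
\end{equation}

\subsection{Moving average processes}

We begin with a one-dimensional filter of order $Q$ in factored form. Take variables $u_1,v_1,\dots,u_Q,v_Q$ and define $b_j,c_j\in\CC[u,v]$ by
\begin{equation}\label{eq:beta}
\beta(z)=\prod_{i=1}^Q(u_i+v_iz)=\sum_{j=0}^Qb_jz^j,\qquad
\beta(z)\beta(z^{-1})=c_0+\sum_{j=1}^Qc_j(z^j+z^{-j}).
\end{equation}
For $I\subseteq\{1,\dots,Q\}$, the \emph{flip} $\sigma_I$ is the automorphism of $\CC[u,v]$ that exchanges $u_i$ and $v_i$ for all $i\in I$.

\begin{lemma}\label{lem:c}
The polynomials $c_0,\dots,c_Q$ are fixed by every flip and are algebraically independent.
\end{lemma}

\begin{proof}
With $y=z+z^{-1}$ we have
\begin{equation}\label{eq:y}
\beta(z)\beta(z^{-1})=\prod_{i=1}^Q\,(u_i^2+v_i^2+u_iv_i\,y),
\end{equation}
which is fixed by every flip. For any $C_0,\dots,C_Q\in\CC$, the expression $C_0+\sum_{j\geq 1}C_j(z^j+z^{-j})$ is a polynomial of degree at most $Q$ in $y$, hence a product of $Q$ factors $A_i+B_iy$. Solving $(u_i\pm v_i)^2=A_i\pm2B_i$ puts it in the form \eqref{eq:y}. Thus $(c_0,\dots,c_Q)$ takes every value in $\CC^{Q+1}$ and satisfies no polynomial relation.
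\end{proof}

\begin{lemma}\label{lem:g}
Let $0<r<Q$ and $g=b_rb_{Q-r}$. The $2^{Q-1}$ polynomials $\sigma_I(g)$ with $I\subseteq\{1,\dots,Q-1\}$ are distinct.
\end{lemma}

\begin{proof}
These flips form a group, so it suffices to show that $\sigma_I(g)\ne g$ when $I$ contains some index $i$. Split the indices other than $i$ and $Q$ into sets $K$ and $L$ of sizes $r-1$ and $Q-r-1$. Then $v_iu_Qv_Ku_L$ occurs in $b_r$, and $v_iu_Qu_Kv_L$ occurs in $b_{Q-r}$. All coefficients are nonnegative, so
\[
v_i^2u_Q^2\prod_{l\ne i,Q}u_lv_l\ \text{ occurs in }g,\qquad\text{and hence}\qquad
u_i^2u_Q^2\prod_{l\ne i,Q}u_lv_l\ \text{ occurs in }\sigma_I(g).
\]
The last monomial has degree $Q-2$ in $v$, whereas $g$ is homogeneous of degree $r+(Q-r)=Q$ in $v$.
\end{proof}

\subsection{Moving average random fields}

The two lemmas are all we need for the theorem of Am\'endola and Pham.

\begin{theorem}\label{thm:main}
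The variety $\MA_q$ has dimension $Q=\prod_{i=1}^d(q_i+1)-1$. If $d>1$, its degree is $2^{Q-1}$.
\end{theorem}

\begin{proof}
Put $w_1=1$ and $w_{i+1}=(q_i+1)w_i$. By mixed radix notation, $k\mapsto w\cdot k$ is a bijection from $[0,q]$ to $\{0,\dots,Q\}$, and $w\cdot q=Q$. Let $\varphi\colon\CC[a]\to\CC[u,v]$ be the substitution $a_k\mapsto b_{w\cdot k}$. Applying $\varphi$ and setting $x_i=z^{w_i}$ turns $\theta(x)$ into $\beta(z)$, so \eqref{eq:theta} gives
\[
c_j=\sum_{w\cdot t=j}\varphi(\gamma(t))\in\varphi(R_1).
\]
If $d=1$, then $c_j=\varphi(\gamma(j))$, and Lemma~\ref{lem:c} shows that $\MA_q=\PP^Q$.

Let $d>1$. Then $r=q_1$ satisfies $0<r<Q$. At the corner $t=(q_1,-q_2,\dots,-q_d)$, the sum \eqref{eq:gamma} has the single term $a_{(q_1,0,\dots,0)}\,a_{(0,q_2,\dots,q_d)}$. Therefore $\varphi(R_1)$ also contains $g=b_rb_{Q-r}$.

\smallskip
\emph{Lower bound.} The products $c_0^{\mu_0}\cdots c_Q^{\mu_Q}g^e$ with $0\le e<2^{Q-1}$ are linearly independent. Indeed, write a relation among them as $\sum_eP_e(c)g^e=0$. The flips fix the $c_j$, so every $\sigma_I(g)$ is a root of $\sum_eP_e(c)T^e$. This polynomial in $T$ has degree less than $2^{Q-1}$, and by Lemma~\ref{lem:g} it has $2^{Q-1}$ distinct roots in the integral domain $\CC[u,v]$. So all $P_e(c)$ vanish, and all $P_e$ are zero by Lemma~\ref{lem:c}. The products with $\mu_0+\dots+\mu_Q+e=m$ lie in $\varphi(R_m)$. Hence, for $m\ge 2^{Q-1}$,
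\begin{equation}\label{eq:lower}
h(m)\ \ge\ \sum_{e=0}^{2^{Q-1}-1}\binom{m-e+Q}{Q}.
\end{equation}

\emph{Upper bound.} Every element of $R_m$ is a form of degree $2m$ fixed by the reversal. So $h(m)$ is at most the number of orbits of the reversal on the $\binom{2m+Q}{Q}$ monomials of that degree. A fixed monomial has equal exponents at $a_0$ and $a_q$, so its other $Q-1$ exponents determine it. The monomials that are not fixed come in pairs. Hence
\begin{equation}\label{eq:upper}
h(m)\ \le\ \frac12\binom{2m+Q}{Q}+\frac12(2m+1)^{Q-1}.
\end{equation}

The right sides of \eqref{eq:lower} and \eqref{eq:upper} both equal $2^{Q-1}m^Q/Q!+O(m^{Q-1})$. By \eqref{eq:hilbert}, the dimension is $Q$ and the degree is $2^{Q-1}$.
\end{proof}

\begin{example}
In Example~\ref{ex:intro} we have $Q=3$, and the right side of \eqref{eq:lower} is $\binom{m+4}{4}-\binom m4$. This is exactly the Hilbert function of a quartic in $\PP^4$, in agreement with the equation computed in \cite[Theorem~3.4]{AP}.
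\end{example}

\section{Identifiability}

The proof above does not use the identifiability theorem \cite[Theorem~4.4]{AP}. For completeness we derive that result too, following the strategy of \cite{KEO} for square arrays.

\begin{proposition}
Let $d>1$. For generic $a\in\PP^Q$, the fiber of $\Gamma_q$ through $a$ has exactly two points, namely $a$ and its reversal.
\end{proposition}

\begin{proof}
Keep $w$ and $g$ from the proof of Theorem~\ref{thm:main}. Flipping all indices exchanges $b_j$ with $b_{Q-j}$, so it induces the reversal and fixes $g$. By Lemma~\ref{lem:g}, the product
\[
\Delta=\prod_{\emptyset\ne I\subsetneq\{1,\dots,Q\}}\bigl(\sigma_I(g)-g\bigr)
\]
is therefore nonzero. It is symmetric in the pairs $(u_i,v_i)$ and homogeneous of the same degree in each pair. By the fundamental theorem on symmetric polynomials, it is a form in $b_0,\dots,b_Q$.

Identify $a$ with the polynomial $\beta(z)=\sum_ka_kz^{w\cdot k}$, factored over $\CC$ as in \eqref{eq:beta}, and assume that $b_0b_Q(b_0^2-b_Q^2)\Delta$ does not vanish at $a$. Let $\tilde a$ lie in the same fiber, scaled to have the same autocovariances as $a$, and factor its polynomial as $\tilde\beta(z)=\prod_i(\tilde u_i+\tilde v_iz)$. The products \eqref{eq:y} for $\beta$ and $\tilde\beta$ agree, and they have degree $Q$ in $y$ because $b_0b_Q\neq0$. Comparing their roots gives, after renumbering,
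\[
\frac{\tilde u_i}{\tilde v_i}+\frac{\tilde v_i}{\tilde u_i}=\frac{u_i}{v_i}+\frac{v_i}{u_i},
\qquad\text{that is,}\qquad
\frac{\tilde u_i}{\tilde v_i}\in\Bigl\{\frac{u_i}{v_i},\frac{v_i}{u_i}\Bigr\}.
\]
So $\tilde\beta=\lambda\,\sigma_I(\beta)$ for some $I$ and some $\lambda\in\CC$, and \eqref{eq:y} forces $\lambda^2=1$. The corner autocovariances agree as well, so $\sigma_I(g)=g$ at the point $(u,v)$. Since $\Delta$ does not vanish there, $I$ is empty or consists of all indices. Thus $\tilde a$ is $a$ or its reversal. These are different points of $\PP^Q$ because $b_0^2\ne b_Q^2$.
\end{proof}

\end{document}
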